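# On the Lie bracket approach to distributed optimization: Exact realization of centralized dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which maps and flows a network of continuous-time agents can produce exactly if each agent reads only its out-neighbors in a fixed directed graph and has no auxiliary state. Lie bracket methods give approximations on compact sets in a high-frequency limit. We show that no approximation is needed, and we determine the realizable diffeomorphisms for every directed graph. On a strongly connected graph, every orientation-preserving diffeomorphism of the state space is the time-one map of a smooth distributed system. Linear couplings and scalar local feedbacks suffice. The coupling weights can even be fixed before the target is known, with any prescribed finite smoothness. As a consequence, smooth centralized dynamics, and saddle-point dynamics in particular, can be reproduced without error at all multiples of a given period and from all initial conditions.

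## 1 INTRODUCTION

Continuous-time algorithms for distributed optimization often need undirected or weight-balanced communication, see, e.g., [3]. Michalowsky, Gharesifard and Ebenbauer [1], [2] proposed a way around this. They write a centralized algorithm in terms of Lie brackets of locally computable vector fields and then apply the oscillatory inputs of [4]. By [1, Lemma 3], every analytic vector field on a strongly connected graph is a possibly infinite sum of such brackets. The resulting algorithms follow the centralized one only approximately. An exact theory is available for linear maps: Costello and Egerstedt [5] proved that time-varying weights on a connected undirected graph realize precisely the matrices with positive determinant. For nonlinear maps, the exact controllability theorems of [6], [7] multiply the available vector fields by functions of the whole state, which an agent cannot do. The results for restricted families in [8]–[11] concern approximation on compact sets or interpolation at finitely many points.

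In this paper we solve the exact nonlinear problem, for all directed graphs and on the whole state space. A diffeomorphism is realizable if and only if it passes information only along paths and preserves orientation on each strongly connected component. Moreover, it is then realized by a system of the form

$$\dot z_i=f_i(t,z_i)+\sum_{j:\,(i,j)\in\mathcal E}w_{ij}(t)\,z_j,\qquad i=1,\dots,N. \tag{1}$$

The weights can be chosen independently of the target. Thus, on a strongly connected graph, one fixed linear network is exactly controllable on the group of orientation-preserving diffeomorphisms by decentralized scalar feedback. This differs sharply from networks over a finite alphabet, where by a theorem of Tchuente all maps can be computed only if some node reads all the others [12, Theorem 7].

The proof turns bracket identities of the kind found in [1] into convergent infinite products of commutators. It borrows the rapidly convergent iteration of Moser [13], the fragmentation of diffeomorphisms (see [6]), and the use of commutators to compute through occupied registers [14].

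## 2 PRELIMINARIES

### 2.1 Notation

Smooth means $\mathcal C^\infty$, and diffeomorphisms are smooth unless stated otherwise. Products of maps are compositions, and $g-\mathrm{id}$ is the *displacement* of a map $g$. We write $e_i$ for the $i$th unit vector, $|z|$ for the maximum norm, and $z_S$ for the subvector indexed by $S$. The cube $\{|z|\le\rho\}$ is denoted by $Q_\rho$ in every dimension. We put $\|v\|_r=\max_{|\gamma|\le r}\sup|\partial^\gamma v|$. Smooth functions supported in a given compact set carry the topology defined by these norms.

A family of numbers indexed by $l\ge1$ is *rapidly decreasing* if it is $O(l^{-p})$ for every $p$. For a family indexed by $k,l\ge1$ we require $O((kl)^{-p})$. Constants $C$, $C_r$ may change from line to line. They depend only on the graph and on the indicated index.

### 2.2 Basics on graph theory

Let $\mathcal G$ be a directed graph with nodes $1,\dots,N$ and edge set $\mathcal E$. An edge $(i,j)$, $i\ne j$, means that node $i$ reads the state of node $j$. The set $\mathcal N(i)$ consists of $i$ and all such $j$. The set $\mathcal R(i)$ consists of $i$ and all nodes to which a directed path leads from $i$. Note that $\mathcal R(j)\subseteq\mathcal R(i)$ for $j\in\mathcal R(i)$. The *strong components* are the classes of mutually reachable nodes, and $\mathcal G$ is *strongly connected* if there is only one.

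## 3 PROBLEM SETUP

Consider the family of problems

$$\min_{x\in\mathbb R^n}F(x,\theta)\quad\text{s.t.}\quad a(x,\theta)=0,\quad c(x,\theta)\le0, \tag{2}$$

where $F,a,c$ are smooth and $\theta=(\theta_1,\dots,\theta_n)$ ranges over a Euclidean space. The vector $\theta_i$ contains data known only to agent $i$. For each $\theta$, we assume that $F$ is strictly convex, $a$ is affine, the components of $c$ are convex, and the Lagrangian $L=F+\nu^\top a+\lambda^\top c$, $\lambda\ge0$, has a saddle point. The minimizer is denoted by $x^\star(\theta)$. With $\lambda_j=e^{\mu_j}$, the saddle-point dynamics used in [1] become

$$\dot x=-\nabla_xL,\qquad\dot\nu=a(x,\theta),\qquad\dot\mu=c(x,\theta). \tag{3}$$

Each coordinate of $z=(x,\nu,\mu)\in\mathbb R^N$ belongs to one agent, and $x_i$ belongs to agent $i$. We take the coordinates as the nodes of $\mathcal G$. A coordinate reads the other coordinates of its agent and those of that agent's out-neighbors. From now on, $\mathcal G$ may be any directed graph with one scalar state per node.

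**Definition 1.** A vector field $X(t,z)$ is *admissible* if each $X_i$ depends only on $t$ and $z_{\mathcal N(i)}$. It is *path-admissible* if each $X_i$ depends only on $t$ and $z_{\mathcal R(i)}$. A vector field on $[0,1]\times\mathbb R^N$ is *forward complete* if all solutions starting at $t=0$ exist on $[0,1]$. Its *time-one map* is then $z(0)\mapsto z(1)$. It is *complete* if all solutions, with any initial time, exist on $[0,1]$. •

In general, (3) is not admissible. The method of [1] replaces it by

$$\dot z=\sum_{k=1}^M\phi_k(z)\,u_k(t), \tag{4}$$

with admissible $\phi_k$ and inputs whose frequencies grow as the error is reduced. We instead look for a single smooth admissible system whose error at the sampling times is zero.

## 4 MAIN RESULTS

Let $\mathcal D$ be the set of diffeomorphisms $\Phi$ of $\mathbb R^N$ with the following two properties:

- **(D1)** each $\Phi_i$ depends only on $z_{\mathcal R(i)}$;
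- **(D2)** $\det(\partial\Phi_S/\partial z_S)>0$ for every strong component $S$.

If $\mathcal G$ is strongly connected, then $\mathcal D$ consists of all orientation-preserving diffeomorphisms.

The set $\mathcal D$ is a group. Indeed, by (D1) the Jacobian is block triangular, with the diagonal blocks appearing in (D2). Hence $\Phi_{\mathcal R(i)}$ is a local diffeomorphism of $\mathbb R^{\mathcal R(i)}$ onto itself, and its fibers are discrete. They are also connected, because $\Phi^{-1}$ maps affine subspaces to connected sets. So $\Phi_{\mathcal R(i)}$ is a diffeomorphism and $\Phi^{-1}\in\mathcal D$. Closure under composition is immediate.

**Theorem 1.** For any directed graph $\mathcal G$ and any diffeomorphism $\Phi$ of $\mathbb R^N$, the following are equivalent.

1. $\Phi$ is the time-one map of a smooth complete admissible vector field.
2. $\Phi\in\mathcal D$.
3. $\Phi$ is the time-one map of a complete system (1) with smooth $f_i$ and $w_{ij}$.

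Moreover, for every finite $q$ there are weights $w_{ij}\in\mathcal C^q([0,1])$, depending only on $\mathcal G$ and $q$, such that every $\Phi\in\mathcal D$ is the time-one map of a complete system (1) with these weights and suitable smooth $f_i$. •

Smoothness here is joint in time and state and includes the endpoints $t=0,1$. We first develop the tools for the proof.

### 4.1 Infinite products of elementary maps

All our maps are built from functions of one variable.

**Definition 2.** A *move* is a map $M(z)=z+e_i\,b(z_j)$, with $j\in\mathcal R(i)$ and $b$ smooth, of one of two kinds:

- a *local move*, where $j=i$ and $\mathrm{id}+b$ is an increasing diffeomorphism of $\mathbb R$;
- a *transfer*, where $j\ne i$ and $b$ is nondecreasing or nonincreasing.

We put $\|M\|_r=\|b\|_r$ and $|M|_r=\max\{|b^{(q)}(s)|:q\le r,\ |s|\le r\}$. •

**Definition 3.** An *expansion* of $g\in\mathcal D$ is a sequence of moves $(M_l)_{l\ge1}$ such that $M_l\circ\dots\circ M_1\to g$ pointwise and $|M_l|_r$ is rapidly decreasing for every $r$. We let $\omega_r(g)$ be the infimum of $\sup_l l^r|M_l|_r$ over all expansions of $g$.

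A *program* for a map $\Phi:\mathbb R^N\to\mathbb R^N$ is an array of moves $(M_{kl})_{k,l\ge1}$ such that

- **(P1)** $|M_{kl}|_r$ is rapidly decreasing for every $r$;
- **(P2)** the $k$th row is an expansion of some $g_k\in\mathcal D$;
- **(P3)** for each $z$, we have $g_k\circ\dots\circ g_1(\Phi(z))=z$ for infinitely many $k$.

The *$r$-size* of the program is $\sup_{k,l}(kl)^r|M_{kl}|_r$. •

A program undoes $\Phi$ and will be run backwards. This convention lets us treat maps that are not onto, which matters because solutions of (3) may escape in negative time. The next result says that a network can run an entire program in unit time.

**Lemma 1.** Suppose that $\Phi$ has a program.

(a) $\Phi$ is the time-one map of a forward complete system (1), which is complete if $\Phi$ is onto. The functions $f_i$ and $w_{ij}$, extended by zero to $t\in\mathbb R$, are smooth.

(b) For every finite $q$, the same holds with smooth $f_i$ and with weights of class $\mathcal C^q$ that depend only on $\mathcal G$ and $q$.

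(c) Let $r\ge4N$ and $0<\gamma\le\frac12$. If the $r$-size is at most $\gamma^2$, then the right-hand side in (a) can be chosen bounded by $C_r\gamma^{1/N}$ on $[0,1]\times Q_{r-1}$. •

The proof is in Section 7.1. We next construct expansions for small maps that change a single coordinate. For a node $i$ and a function $v$ on $\mathbb R^{\mathcal R(i)}$, write

$$g_v(z)=z+e_i\,v(z_{\mathcal R(i)}).$$

**Proposition 1.** Fix $i$. In the space of smooth functions on $\mathbb R^{\mathcal R(i)}$ supported in $Q_1$, there is a neighborhood $\mathcal U_i$ of zero such that every $g_v$, $v\in\mathcal U_i$, has an expansion with the following properties:

- all moves change only $z_i$;
- the displacements of the local moves are supported in $[-4,4]$;
- $\|M_l\|_r$ is rapidly decreasing for every $r$.

Given $r$ and $\eta>0$, we can also achieve $\sup_l l^r\|M_l\|_r<\eta$ for all $v$ in a smaller neighborhood of zero. •

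The proof, in Section 7.2, is where the approximation error is removed. A finite product of commutators matches $g_v$ up to a higher-order error. That error is again of the form $g_{v'}$, and we repeat the construction. The corrections decay quickly enough for all derivatives to be controlled.

To pass to the whole space, we use that a map supported far from the origin can be built from moves that are arbitrarily small near the origin. This leads to the following result, proved in Section 7.3.

**Proposition 2.** Let $Y$ be a smooth, forward complete, path-admissible vector field on $[0,1]\times\mathbb R^N$. Then its time-one map has a program. Given $r$ and $\eta>0$, the $r$-size can be made at most $\eta$ whenever the restriction of $Y$ to $[0,1]\times Q_{r+7}$ lies in a suitable $\mathcal C^\infty$-neighborhood of zero. •

### 4.2 Flows of admissible vector fields

*Proof of Theorem 1.* Clearly 3 implies 1. For a complete path-admissible field, the coordinates in $\mathcal R(i)$ form a closed subsystem, so the flow satisfies (D1). The determinants in (D2) start at one and never vanish. Thus the flow stays in $\mathcal D$, and 1 implies 2.

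Now let $\Phi\in\mathcal D$. The maps

$$z\mapsto s\,\Phi(0)+\frac{\Phi(sz)-\Phi(0)}{s},\qquad 0<s\le1,$$

belong to $\mathcal D$ and extend smoothly to $s=0$, where they equal the linear map $D\Phi(0)$. Scale the off-diagonal blocks of this matrix to zero. Then join each diagonal block to the identity through matrices of positive determinant. After reparametrization we have a smooth path $\Phi^s$ in $\mathcal D$ from $\mathrm{id}$ to $\Phi$. The field $Y(s,\cdot)=\partial_s\Phi^s\circ(\Phi^s)^{-1}$ is smooth, complete and path-admissible, and its time-one map is $\Phi$. Proposition 2 and Lemma 1(a) give statement 3. Lemma 1(b) gives the last assertion. ∎

The same tools apply to centralized dynamics on an infinite time horizon.

**Theorem 2.** Let $Y$ be a smooth time-invariant vector field on $\mathbb R^N$ whose solutions $\bar z(t)$ exist for all $t\ge0$. The following are equivalent.

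1. $Y$ is path-admissible. (This always holds if $\mathcal G$ is strongly connected.)
2. For every $T>0$ there is a smooth $T$-periodic admissible system whose solution from any $z(0)=\bar z(0)\in\mathbb R^N$ exists for all $t\ge0$ and satisfies
$$z(kT)=\bar z(kT),\qquad k=0,1,2,\dots \tag{5}$$

The system can be taken of the form (1). Given a compact set $B$ and $\varepsilon>0$, it can further be chosen such that $|z(t)-\bar z(t)|\le\varepsilon$ for as long as $\bar z$ stays in $B$. •

*Proof.* If statement 2 holds, then $\bar z_i(T)$ depends only on $\bar z_{\mathcal R(i)}(0)$ for every $T>0$. Differentiating at $T=0$ gives statement 1.

Conversely, assume $\varepsilon<1$ and take $r\ge4N$ with $B\subset Q_{r-2}$. Let $\tau=T/\ell$ with $\ell$ a large integer, and apply Proposition 2 and Lemma 1(c) to $\tau Y$. We obtain a field $X$ of the form (1) whose time-one map is the time-$\tau$ map of $Y$, and with $|X|\le\varepsilon/2$ on $[0,1]\times Q_{r-1}$. The $\tau$-periodic extension of $\tau^{-1}X(t/\tau,z)$ is smooth, and its solutions agree with $\bar z$ at all multiples of $\tau$. A solution that is in $B$ at such a time moves by at most $\varepsilon/2$ during the next period. The same is true of $\bar z$ while it stays in $B$, provided that $\tau\max_B|Y|\le\varepsilon/2$. ∎

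Our construction uses infinitely many vector fields, infinitely many moves, and highly regular targets. The next result, proved in Section 7.4, gives an obstruction behind each of these features.

**Proposition 3.** Let $\mathcal G$ be strongly connected, $N\ge2$, and $d=\max_i|\mathcal N(i)|$.

(a) For any smooth $\phi_1,\dots,\phi_M$, some $\Phi\in\mathcal D$ is not the time-one map of (4) for any integrable inputs.

(b) Some $\Phi\in\mathcal D$ is not a finite product of moves.

(c) If $r,s\ge1$ are integers with $s<rN/(d+1)$, then some orientation-preserving $\mathcal C^s$ diffeomorphism is not the time-one map of any admissible field of class $\mathcal C^r$ in $(t,z)$. •

**Remark 1.** Negative weights are needed as well. If all $w_{ij}\ge0$, then (1) is cooperative, and its flow preserves the componentwise order regardless of the $f_i$. •

### 4.3 Exact distributed optimization

The functions in (1) are designed offline. For optimization this is meaningful only if the design does not use the private data $\theta$. Since Theorem 2 covers graphs that are not strongly connected, we can arrange this by treating the data as additional nodes. Let $[i]$ denote the agent that owns the coordinate $z_i$.

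**Corollary 1.** Suppose that the communication graph is strongly connected, and let $T>0$. There are smooth functions $f_i,w_{ij},u_i$, all $T$-periodic in $t$, such that for every $\theta$ and every initial state the solution of

$$\dot z_i=f_i(t,z_i)+\sum_{j:\,(i,j)\in\mathcal E}w_{ij}(t)\,z_j+u_i(t,\theta_{[i]}) \tag{6}$$

exists for all $t\ge0$ and coincides with that of (3) at all times $kT$. In particular, $x(kT)\to x^\star(\theta)$ at the rate of the centralized dynamics. •

*Proof.* We first recall the usual Lyapunov argument for (3). Fix $\theta$ and a saddle point $(x^\star,\nu^\star,\lambda^\star)$. The function

$$V=\tfrac12(x-x^\star)^\top(x-x^\star)+\tfrac12(\nu-\nu^\star)^\top(\nu-\nu^\star)+\sum_j(e^{\mu_j}-\lambda_j^\star\mu_j)$$

is bounded below. By convexity and the saddle-point property,

$$\dot V\le L(x^\star,\nu,\lambda)-L(x,\nu^\star,\lambda^\star)\le L(x^\star,\nu^\star,\lambda^\star)-L(x,\nu^\star,\lambda^\star)\le0.$$

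Hence $x,\nu,\lambda,\dot x$ and $\dot\mu$ are bounded, and solutions exist for all $t\ge0$. The last inequality is strict for $x\ne x^\star$, so Barbalat's lemma gives $x(t)\to x^\star$.

Now add one node for each component of $\theta$. It reads no other node and is read only by the coordinates of its agent. On this graph, (3) together with $\dot\theta=0$ is path-admissible, so Theorem 2 gives a system of the form (1). Each added node obeys an uncoupled scalar equation and returns to its initial value at time $T$. Its trajectory is therefore a smooth function of time and of that initial value, and is $T$-periodic. Substituting these functions into the remaining equations gives (6). ∎

## 5 EXAMPLE

We revisit the two examples of [1]. The first graph has the edges $(1,2),(2,3),(1,4),(4,5)$. Theorem 1 shows that $z\mapsto z+e_1v(z)$ is realizable whenever it is a diffeomorphism with $1+\partial v/\partial z_1>0$. No product structure of $v$ is required.

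Table 1 illustrates the mechanism behind Lemma 1. It adds $\tanh z_3$ to $z_1$, although node 1 cannot read node 3 and all couplings are linear. The relay node recovers its state exactly.

| Phase | Operation | State afterwards |
|---|---|---|
| 1 | node 2 subtracts node 3 | $(z_1,\ z_2-z_3,\ z_3)$ |
| 2 | node 1 adds node 2 | $(z_1+z_2-z_3,\ z_2-z_3,\ z_3)$ |
| 3 | node 2 adds node 3 | $(z_1+z_2-z_3,\ z_2,\ z_3)$ |
| 4 | node 3 applies $h$ | $(z_1+z_2-z_3,\ z_2,\ h(z_3))$ |
| 5 | node 2 subtracts node 3 | $(z_1+z_2-z_3,\ z_2-h(z_3),\ h(z_3))$ |
| 6 | node 1 subtracts node 2 | $(z_1+\tanh z_3,\ z_2-h(z_3),\ h(z_3))$ |
| 7 | node 2 adds node 3 | $(z_1+\tanh z_3,\ z_2,\ h(z_3))$ |
| 8 | node 3 applies $h^{-1}$ | $(z_1+\tanh z_3,\ z_2,\ z_3)$ |

**Table 1.** An exact transfer over two edges, with $h(s)=s+\tanh s$.

The second graph has five agents and the edges $(1,2),(2,3),(2,5),(3,4),(4,5),(5,1)$. We make the data in the objective private and consider

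$$\begin{aligned}\min_x\ &\sum_{i=1}^5(x_i-\theta_i)^2\\ \text{s.t. }\ &2x_2=x_5,\quad x_1^2+x_2^2\le4,\quad x_1+x_3\le2,\quad x_4^2-x_1x_4+x_1^2\le100.\end{aligned}$$

Slater's condition holds at $x=0$, so there is a saddle point for every $\theta\in\mathbb R^5$. Corollary 1 gives one system (6), on the same nine primal and dual coordinates, that serves all $\theta$. For $\theta=(1,2,3,4,5)$, the algorithm in [1] reaches a neighborhood of $x^\star=(0,2,2,4,4)$. The samples $x(kT)$ of (6) converge to this point from every initial state.

## 6 CONCLUSIONS AND OUTLOOK

We determined the diffeomorphisms and flows that smooth distributed systems realize exactly on a directed graph. Reachability and orientation are the only obstructions, and linear couplings with local feedback are as expressive as arbitrary admissible fields.

These are existence results. They assume a common clock and an offline design, exactness holds at the sampling times, and we make no claim of numerical efficiency. We do not know whether the target-independent weights in Theorem 1 can be taken of class $\mathcal C^\infty$, or what the sharp loss of regularity in Proposition 3(c) is.

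## References

[1] S. Michalowsky, B. Gharesifard, and C. Ebenbauer, "On the Lie bracket approximation approach to distributed optimization: Extensions and limitations," arXiv:1802.10519, 2018.

[2] S. Michalowsky, B. Gharesifard, and C. Ebenbauer, "A Lie bracket approximation approach to distributed optimization over directed graphs," arXiv:1711.05486, 2017.

[3] B. Gharesifard and J. Cortés, "Distributed continuous-time convex optimization on weight-balanced digraphs," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[4] W. Liu, "An approximation algorithm for nonholonomic systems," *SIAM J. Control Optim.*, vol. 35, 1997.

[5] Z. Costello and M. Egerstedt, "From global linear computations to local interaction rules," arXiv:1311.5959, 2013.

[6] A. A. Agrachev and M. Caponigro, "Controllability on the group of diffeomorphisms," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 26, 2009. See also arXiv:0804.4403.

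[7] S. Arguillère and E. Trélat, "Sub-Riemannian structures on groups of diffeomorphisms," arXiv:1409.8378, 2014.

[8] A. Agrachev and A. Sarychev, "Control on the manifolds of mappings with a view to the deep learning," arXiv:2008.12702, 2020.

[9] P. Tabuada and B. Gharesifard, "Universal approximation power of deep residual neural networks through the lens of control," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[10] Y. Duan and Y. Cai, "A minimal control family of dynamical systems for universal approximation," arXiv:2312.12903, 2023.

[11] Y. Cai and X.-C. Tai, "Universal approximation by neural flows with separation structure," arXiv:2612.39034, 2026.

[12] F. Bridoux, M. Gadouleau, and G. Theyssier, "On simulation in automata networks," arXiv:2001.09198, 2020.

[13] J. Moser, "A rapidly convergent iteration method and non-linear partial differential equations I," *Ann. Scuola Norm. Sup. Pisa*, vol. 20, 1966.

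[14] M. Ben-Or and R. Cleve, "Computing algebraic formulas using a constant number of registers," *SIAM J. Comput.*, vol. 21, 1992.

[15] J. M. Ball, J. E. Marsden, and M. Slemrod, "Controllability for distributed bilinear systems," *SIAM J. Control Optim.*, vol. 20, 1982.

[16] A. G. Vitushkin, "On Hilbert's thirteenth problem and related questions," *Russian Math. Surveys*, vol. 59, 2004.

[17] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, vol. 14, 1959.

## 7 APPENDIX

### 7.1 Proof of Lemma 1

*Step 1: Elementary flows.* Fix a smooth nondecreasing function $\vartheta$ with $\vartheta=0$ for $t\le0$ and $\vartheta=1$ for $t\ge1$. For a local move $M$ with displacement $b$, the maps $h_t=\mathrm{id}+\vartheta(t)b$ are increasing diffeomorphisms of $\mathbb R$. They form the flow of $f(t,\cdot)=\vartheta'(t)\,b\circ h_t^{-1}$. Reversing time realizes $M^{-1}$. If $|M|_{\rho+1}\le\frac12$, then $h_t^{-1}$ maps $[-\rho,\rho]$ into $[-\rho-1,\rho+1]$, where $h_t'\ge\frac12$. In that case all derivatives of $f$ of order at most $\rho$ are bounded by $C_\rho|M|_{\rho+1}$ on $\mathbb R\times[-\rho,\rho]$.

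Let $L_{ij}(c)$ be the linear map $z\mapsto z+c\,z_je_i$. For an edge $(i,j)$, it is realized by the weight $w_{ij}=c\,\vartheta'$. For distinct $i,k,j$,

$$L_{ij}(cc')=L_{ik}(c)\,L_{kj}(c')\,L_{ik}(-c)\,L_{kj}(-c').$$

Now let $j\in\mathcal R(i)\setminus\{i\}$ and $|c|\le1$, and fix a shortest path from $i$ to $j$, of length $\ell$. By induction, $L_{ij}(c)$ is a product of a bounded number of maps belonging to edges, with coefficients of modulus $|c|^{1/\ell}\le|c|^{1/N}$.

*Step 2: A routine that can execute any move.* Fix $c\in(0,1]$. A *pause* is a phase in which all weights vanish. The routine starts with a pause. Then, for each pair $(i,j)$ with $j\in\mathcal R(i)\setminus\{i\}$ and each sign $s=\pm1$, it runs the block

$$L_{ij}(-sc),\quad\text{pause},\quad L_{ij}(sc),\quad\text{pause}.$$

Its weights depend only on $\mathcal G$ and $c$, and with $f=0$ each block gives the identity.

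A local move is executed in the initial pause. For a transfer $z\mapsto z+e_ib(z_j)$, choose $s$ such that $sb$ is nondecreasing. Then $h=\mathrm{id}+sb/c$ is an increasing diffeomorphism. Apply $h$ to $z_j$ in the first pause of the block $(i,j,s)$, and $h^{-1}$ in the second. The only net effect is that $z_i$ changes by $sc\,(h(z_j)-z_j)=b(z_j)$.

Suppose that the routine executes $M$ in a time interval of length $\tau\le1$. Then derivatives of order at most $q\le\rho$ satisfy

$$|\partial w_{ij}|\le C_q\,\tau^{-q-1}c^{1/N},\qquad |\partial f_i|\le C_\rho\,\tau^{-q-1}|M|_{\rho+1}/c\quad\text{on }\mathbb R\times[-\rho,\rho], \tag{7}$$

where the second bound requires $|M|_{\rho+1}\le c/2$.

*Step 3: Concatenation.* Divide $[0,1)$ into the intervals $I_k=[1-\frac1k,1-\frac1{k+1})$. Divide each $I_k$ in the same proportions into intervals $I_{kl}$, whose lengths are at least $(2kl)^{-2}$. On $I_{kl}$, execute $M_{kl}$ with a parameter $c_{kl}\in(0,1]$.

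This defines $f_i$ and $w_{ij}$ as series of smooth functions, each vanishing for $t$ outside its own interval. If $|M_{kl}|_\rho/c_{kl}$ is rapidly decreasing for every $\rho$, then for each $\rho$ the bound (7) applies to all but finitely many terms. The series for $f_i$ then converges locally uniformly with all derivatives.

For (b), take $c_{kl}=(kl)^{-N(2q+4)}$. By (P1) the $f_i$ are smooth, and by (7) the series for the weights converge in $\mathcal C^q$.

For (a), let $p_{kl}$ be the largest $p\in\{1,\dots,kl\}$ with $|M_{kl}|_p\le(kl)^{-2p}$, or zero if there is none. By (P1), $p_{kl}\to\infty$ as $kl\to\infty$. With $c_{kl}=(kl)^{-p_{kl}}$, both $c_{kl}$ and $|M_{kl}|_\rho/c_{kl}$ are rapidly decreasing. Thus the weights are smooth too.

For (c), use instead

$$c_{kl}=\max\big\{|M_{kl}|_r^{1/2},\ \gamma(kl)^{-r/2-p_{kl}}\big\}.$$

Rapid decrease is preserved. Both $c_{kl}$ and $|M_{kl}|_r/c_{kl}$ are at most $\gamma(kl)^{-2N}$, so (7) with $q=0$ and $\rho=r-1$ gives the required bound.

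*Step 4: Solutions.* The resulting field $\tilde X$ is continuous and locally Lipschitz in $z$ on $\mathbb R\times\mathbb R^N$. Hence a solution that converges along a sequence of times increasing to a finite $t_1$ extends to $t_1$ with that limit. By (P2), the flow across $I_k$ is therefore the diffeomorphism $g_k$. It follows that the flow from time $0$ to any $t<1$ is defined on $\mathbb R^N$ and is onto.

By (P3), the solution starting at $\Phi(z)$ extends to $t=1$ and ends at $z$. If $\Phi$ is onto, these are all the solutions. The field $X(t,z)=-\tilde X(1-t,z)$ has the stated properties. ∎

### 7.2 Proof of Proposition 1

In this section we write $x=z_i$ and let $y_1,\dots,y_p$ be the other coordinates in $\mathcal R(i)$. All maps have the form $g_v(x,y)=(x+v(x,y),y)$. Put $m=p+2$ and, for $K\ge1$,

$$\|v\|_{r,K}=\max_{|\gamma|\le r}K^{-|\gamma|}\sup|\partial^\gamma v|.$$

The Lie bracket of $ue_i$ and $ve_i$ is $[u,v]e_i$, where $[u,v]=u\,\partial_xv-v\,\partial_xu$. For maps, let $\langle g,h\rangle=h\circ g\circ h^{-1}\circ g^{-1}$. We use two estimates.

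**(E1)** If $r\ge1$ and $K\|v\|_{r,K}\le\frac12$, then $g_v\in\mathcal D$ and $\|u\circ g_v^{\pm1}\|_{r,K}\le C_r\|u\|_{r,K}$. In particular, this bounds the displacement $-v\circ g_v^{-1}$ of $g_v^{-1}$.

**(E2)** If $K\|u\|_{r+3,K}\le\sigma\le\frac12$ and $K\|v\|_{r+3,K}\le\sigma'\le\frac12$, then $\langle g_u,g_v\rangle=g_D$ with

$$K\|D-[u,v]\|_{r,K}\le C_r\,\sigma\sigma'(\sigma+\sigma').$$

The substitution $v\mapsto Kv(\cdot/K)$ reduces both estimates to $K=1$. Then (E1) follows from the chain rule and the inverse function theorem. For (E2), let $D(s,t)$ be the displacement of $\langle g_{su/\sigma},g_{tv/\sigma'}\rangle$ for $(s,t)\in[0,\sigma]\times[0,\sigma']$. Its derivatives in $(s,t,x,y)$ up to order $r+3$ are bounded by $C_r$. It vanishes for $s=0$ and for $t=0$, and $\partial_s\partial_tD(0,0)=[u,v]/(\sigma\sigma')$. Integrating $\partial_s\partial_tD$ over the rectangle gives (E2).

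The following lemma is one step of the iteration.

**Lemma 2.** Let $K$ exceed a constant depending only on $m$. Let $v$ be smooth and supported in $Q_\rho$, where $1\le\rho\le2$, and suppose that $\delta=\|v\|_0\le K^{-3m}$. Then there is a product $g_V$ of at most $K^m$ moves such that $V$ is supported in $Q_{\rho+2/K}$, all moves change only $x$, and the local moves have displacements supported in $[-4,4]$.

For every $r\ge m$, if $K$ exceeds a constant depending only on $m$ and $r$, then each of these moves $M$, and the function $V$, satisfy

$$\|M\|_r\le C_rK^r\delta^{1/m},\qquad K\|V\|_{r,K}\le\tfrac12, \tag{8}$$

$$\|v-V\|_0\le K^{4m}\delta^{1+1/m}+C_rK^{m-r}\|v\|_r. \tag{9}$$

The product does not depend on $r$. •

*Proof.* If $\delta=0$, take the identity move. Otherwise put $\varepsilon=\delta^{1/m}\le K^{-3}$.

*Separation of variables.* Expand $v$ on $[-\pi,\pi]^{m-1}$ in products of sines and cosines, and keep the terms whose frequencies are all at most $K$. There are at most $CK^{m-1}$ such terms, with coefficients bounded by $C\delta$. Integration by parts bounds the discarded part by $C_rK^{m-r}\|v\|_r$.

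Choose $\chi:\mathbb R\to[0,1]$ equal to one on $[-\rho,\rho]$, supported in $J=[-\rho-\frac1K,\rho+\frac1K]$, and with $\|\chi\|_{r,K}\le C_r$ for all $r$. Multiplication by $\chi(x)\prod_k\chi(y_k)$ leaves $v$ unchanged. Thus, up to a uniform error $C_rK^{m-r}\|v\|_r$, the function $v$ is a sum of at most $CK^{m-1}$ terms

$$\delta\,b_0(x)\,b_1(y_1)\cdots b_p(y_p),\qquad\operatorname{supp}b_k\subseteq J,\quad\|b_k\|_{r,K}\le C_r. \tag{10}$$

*Brackets.* Fix smooth functions $a_1,a_2$ supported in $[-4,4]$, with $a_1^{(p)}(x)=1$ and $a_2^{(p)}(x)=x$ on $[-3,3]$. For functions $a,\xi$ of $x$,

$$\big[[b_p,[\dots,[b_1,a]\dots]],\,\xi\big]=b_1\cdots b_p\,\big(a^{(p)}\xi'-a^{(p+1)}\xi\big). \tag{11}$$

For $(a,\xi)=(a_1,xb_0/2)$, the last factor is $(b_0+xb_0')/2$. For $(a,\xi)=(a_2,-b_0/2)$, it is $(b_0-xb_0')/2$. Hence each term (10) is $\delta$ times a sum of two brackets (11).

*Commutators.* For each such bracket, define

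$$G_0=g_{\varepsilon a},\qquad G_k=\langle g_{\varepsilon b_k},G_{k-1}\rangle\quad(1\le k\le p),\qquad g_u=\langle G_p,g_{\varepsilon\xi}\rangle.$$

Apply (E2) repeatedly, starting with $r+3m$ derivatives, and use the Leibniz bound $\|[u',v']\|_{r,K}\le C_rK\|u'\|_{r+1,K}\|v'\|_{r+1,K}$ for arbitrary functions $u',v'$. By induction, the displacement of $G_k$ is $\varepsilon^{k+1}b_1\cdots b_k\,a^{(k)}$, up to an error $O(K^{k+1}\varepsilon^{k+2})$ in the scaled norms. If $B$ denotes the bracket (11), the last commutator therefore satisfies

$$\|u\|_{r,K}\le C_rK^{m-1}\delta,\qquad\|u-\delta B\|_0\le CK^m\delta^{1+1/m}. \tag{12}$$

If some $y_k\notin J$, then $G_k$ and all later commutators are the identity on that fiber. Also, $g_u$ is the product of $g_{\varepsilon\xi}$ and $G_p\circ g_{\varepsilon\xi}^{-1}\circ G_p^{-1}$, and $G_p$ moves points by at most $C\varepsilon\le1/K$. Thus $u$ is supported in $Q_{\rho+2/K}$.

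The map $g_u$ is a word of bounded length in $g_{\varepsilon a}^{\pm1}$, $g_{\varepsilon\xi}^{\pm1}$ and $g_{\pm\varepsilon b_k}$. The first two kinds are local moves. For the third, fix a smooth nondecreasing function $\beta$ whose derivative has compact support and equals one on $[-3,3]$. For $b=\pm\varepsilon b_k$, the decomposition $b=\|b\|_1\beta+(b-\|b\|_1\beta)$ writes $g_b$ as a product of two transfers. Together with (E1), this gives the first bound in (8). The total number of moves is at most $CK^{m-1}\le K^m$.

*The product.* Enumerate the commutators as $g_{u_1},g_{u_2},\dots$, and let $g_V$ be their product. The displacements of the partial products obey $V_k=V_{k-1}+u_k\circ g_{V_{k-1}}$, with $V_0=0$. By (E1), (12) and induction,

$$K\|V_k\|_{r,K}\le C_r\,kK^m\delta\le C_rK^{2m}\delta\le\tfrac12.$$

This completes (8). Moreover,

$$\Big\|V-\sum_ku_k\Big\|_0\le\sum_k\|\partial_xu_k\|_0\,\|V_{k-1}\|_0\le CK^{4m-1}\delta^2.$$

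The errors in (12) sum to at most $CK^{2m}\delta^{1+1/m}$. Adding the truncation error gives (9) for large $K$. ∎

*Proof of Proposition 1.* Put $\kappa=1+\frac1{2m}$ and $K_j=K_0^{\kappa^j}$ for $j\ge-1$. Take $K_0\ge4$ so large that $K_{j+1}\ge2K_j$. Starting with $v_0=v$ and $\rho_0=1$, apply Lemma 2 to $v_j$ with $K=K_j$ to obtain $V_j$, and define

$$g_{v_{j+1}}=g_{v_j}\circ g_{V_j}^{-1},\qquad\text{that is,}\qquad v_{j+1}=(v_j-V_j)\circ g_{V_j}^{-1}. \tag{13}$$

The support radii $\rho_{j+1}=\rho_j+2/K_j$ do not exceed $2$. Let

$$\delta_j=\|v_j\|_0,\qquad B_j(r)=\|v_j\|_{r,K_{j-1}}.$$

We first derive two recursions, valid whenever $\delta_j\le K_j^{-3m}$. By (13), (8) and (E1),

$$B_{j+1}(r)\le C_r\Big(\delta_j+\frac{K_{j-1}}{K_j}B_j(r)+\frac1{K_j}\Big)\le\frac14+\frac12B_j(r), \tag{14}$$

once $K_j$ exceeds a constant depending on $r$. Here we used $K_{j-1}/K_j=K_j^{-1/(2m+1)}$.

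Next, let $\alpha\ge14m^2$ be an integer and put $r_\alpha=(2m+1)(m+2\alpha+3)$. If $\delta_j\le K_j^{-\alpha}$ and $B_j(r_\alpha)\le1$, then (9) gives

$$\delta_{j+1}\le K_j^{4m-\alpha-\alpha/m}+C_{r_\alpha}K_j^{-2\alpha-3}.$$

Both exponents are at most $-\kappa(\alpha+1)-1$. Hence, once $K_j$ exceeds a constant depending on $\alpha$,

$$\delta_j\le K_j^{-\alpha}\ \text{ and }\ B_j(r_\alpha)\le1\quad\Longrightarrow\quad\delta_{j+1}\le K_{j+1}^{-\alpha-1}. \tag{15}$$

Fix such an $\alpha$, take $K_0$ large, and suppose that $\|v\|_{r_\alpha}<K_0^{-\alpha}$. This condition defines a neighborhood of zero, which for $\alpha=14m^2$ we take as $\mathcal U_i$. By (14) and (15), the bounds $\delta_j\le K_j^{-\alpha}$ and $B_j(r_\alpha)\le1$ hold for all $j$. So the iteration never stops.

For every $r\ge m$, inequality (14) holds for all large $j$, and therefore $B_j(r)\le1$ eventually. Applying (15) successively with $\alpha,\alpha+1,\dots$ shows that

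$$\delta_j=O(K_j^{-q})\quad\text{for every }q. \tag{16}$$

List the moves of $g_{V_0},g_{V_1},\dots$ in the order of execution. A move $M_l$ of stage $j$ has index $l\le2K_j^m$. By (8), once $K_j$ exceeds a constant depending on $r$,

$$l^q\|M_l\|_r\le2^qC_rK_j^{mq+r}\delta_j^{1/m}. \tag{17}$$

Together with (16), this proves rapid decrease.

The product of the first $j$ stages is $g_{v_j}^{-1}\circ g_v$, which tends uniformly to $g_v$. Since $\sum_l\|M_l\|_0<\infty$, all partial products have the same limit.

Finally, given $r\ge m$ and $\eta$, choose $\alpha\ge\max\{14m^2,\,m(mr+r+1)\}$ and then $K_0$ large. By (17), $\sup_ll^r\|M_l\|_r\le C_r/K_0<\eta$. This also covers $r<m$. ∎

### 7.3 Proof of Proposition 2

Call $g_v$ a *piece with center* $\zeta\in\mathbb R^{\mathcal R(i)}$ if $v(\zeta+\cdot)\in\mathcal U_i$. Conjugation by a translation preserves moves and their norms $\|\cdot\|_r$. So Proposition 1 applies to every piece, with local moves supported in $I=[\zeta_i-4,\zeta_i+4]$.

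*Step 1: Distant pieces.* We claim that if $|\zeta|\ge r+5$, then for every $\eta>0$ the piece is a product of at most five maps with $\omega_r<\eta$.

Suppose first that $|\zeta_i|\ge r+5$, so that $I$ is disjoint from $[-r,r]$. For $0<\epsilon<1$, let $A$ be the map that replaces $z_i$ by $\zeta_i+\epsilon(z_i-\zeta_i)$. Conjugate the expansion of $g_v$ by $A$. This gives an expansion of $Ag_vA^{-1}$. Its local moves are still supported in $I$ and thus have $|\cdot|_r=0$. The displacements of its transfers have been multiplied by $\epsilon$. Hence $\omega_r(Ag_vA^{-1})\to0$ as $\epsilon\to0$.

Choose a local move $H$ that agrees with $A$ for $z_i\in I$ and with the identity for $|z_i|\le r$. Since $g_v$ is supported in $\{z_i\in I\}$, we have

$$g_v=H^{-1}\circ(Ag_vA^{-1})\circ H,\qquad\omega_r(H^{\pm1})=0.$$

Otherwise, $|\zeta_j|\ge r+5$ for some $j\ne i$. Choose a smooth monotone $b$ that vanishes on $[-r,r]$ and equals $r+5-\zeta_i$ on $[\zeta_j-1,\zeta_j+1]$. The transfer $P(z)=z+e_ib(z_j)$ has $\omega_r(P^{\pm1})=0$. The map $Pg_vP^{-1}$ is a translate of the piece whose center has $i$th coordinate $r+5$. The first case applies to it, and the claim follows.

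*Step 2: Fragmentation.* Fix compact sets $Z_i\subset\mathbb R^{\mathcal R(i)}$. Consider maps $\mathrm{id}+v$, where each $v_i$ is a smooth function of $z_{\mathcal R(i)}$ supported in $Z_i$. We claim that, for $v$ near zero, $\mathrm{id}+v$ is a product of a fixed number of pieces with fixed centers in the sets $Z_i$. Their displacements tend to zero in $\mathcal C^\infty$ as $v\to0$.

Using fixed partitions of unity, write $v=\sum_ke_{i_k}v^k$. Here the sum is finite, and $v^k$ is a function on $\mathbb R^{\mathcal R(i_k)}$ supported in $\zeta^k+Q_{1/2}$, with $\zeta^k\in Z_{i_k}$. For small $v$, the maps $\Gamma_k=\mathrm{id}+\sum_{l\le k}e_{i_l}v^l$ are uniformly $\mathcal C^1$-close to the identity and hence lie in $\mathcal D$. We have

$$\Gamma_k\circ\Gamma_{k-1}^{-1}=\mathrm{id}+e_{i_k}\,v^k\circ\Gamma_{k-1}^{-1}.$$

The function on the right depends only on $z_{\mathcal R(i_k)}$. It is supported in $\zeta^k+Q_1$ for small $v$ and tends to zero with $v$. This proves the claim.

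*Step 3: Exhaustion.* Fix $r$ and $\eta$, and let $\Phi$ be the time-one map of $Y$. Choose $\rho_1<\rho_2<\cdots$ such that the solutions of $Y$ starting in $Q_{r+4+\ell}$ stay in $Q_{\rho_\ell}$ for $t\in[0,1]$. Let $\chi_\ell:\mathbb R\to[0,1]$ be smooth, compactly supported, and equal to one on $[-\rho_\ell,\rho_\ell]$. Put

$$Y_i^\ell=Y_i\prod_{j\in\mathcal R(i)}\chi_\ell(z_j),\qquad Y^0=0.$$

These fields are bounded and path-admissible, so their flows $\Psi_t^\ell$ lie in $\mathcal D$. Define

$$\Theta_t^\ell=(\Psi_t^\ell)^{-1}\circ\Psi_t^{\ell-1},\qquad\ell\ge1.$$

For fixed $\ell$, the maps $(\Psi^\ell_t)^{\pm1}$ have uniformly bounded displacements. The $i$th component of the displacement is supported in a compact subset of $\mathbb R^{\mathcal R(i)}$ that does not depend on $t$. The same is therefore true of the increments $\Theta_{t'}^\ell\circ(\Theta_t^\ell)^{-1}$, and these tend to the identity in $\mathcal C^\infty$, uniformly as $t'-t\to0$. Subdividing $[0,1]$ and applying Step 2 writes $\Theta_1^\ell$ as a finite product of pieces.

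For $\ell\ge2$, the flows $\Psi^\ell_t$ and $\Psi^{\ell-1}_t$ both agree with that of $Y$ on $Q_{r+\ell+3}$. Thus all $\Theta_t^\ell$, and all increments, equal the identity on this cube. We may then choose the sets $Z_i$ inside $\{|\zeta|\ge r+\ell+3\}$. By Step 1, $\Theta_1^\ell$ is a product of $n_\ell$ maps whose values of $\omega_{r+\ell-2}$ are as small as we wish. The number $n_\ell$ does not depend on how small these values are required to be.

List the factors of $\Theta_1^1,\Theta_1^2,\dots$ in the order of execution as $g_1,g_2,\dots$. Their positions in the list are fixed before the tolerances are chosen. We can therefore choose the factors and their expansions such that

$$\sup_l\,(kl)^{r+\ell-2}\,|M_{kl}|_{r+\ell-2}\le\eta \tag{18}$$

whenever $g_k$ is a factor of $\Theta_1^\ell$ with $\ell\ge2$. For every $q$, all but finitely many rows then satisfy $(kl)^q|M_{kl}|_q\le\eta$, and each remaining row is rapidly decreasing. This gives (P1) and (P2). Property (P3) follows from

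$$\Theta_1^\ell\circ\dots\circ\Theta_1^1=(\Psi_1^\ell)^{-1},$$

since $\Psi_1^\ell(z)=\Phi(z)$ for all large $\ell$.

It remains to bound the $r$-size when $Y$ is small. By (18), only the factors of $\Theta_1^1$ matter. If $|Y|\le1$ on $[0,1]\times Q_{r+7}$, we can take $\rho_1=r+6$ and a fixed $\chi_1$ supported in $[-r-7,r+7]$. The components of $\Theta_1^1-\mathrm{id}$ are then supported in $Q_{r+8}$, and they tend to zero in $\mathcal C^\infty$ with the restriction of $Y$. Step 2 applies without subdivision and gives a fixed number of pieces. By the last assertion of Proposition 1, their rows can be chosen with $\sup_l(kl)^r|M_{kl}|_r\le\eta$. ∎

### 7.4 Proof of Proposition 3

Part (a) is in the spirit of [15]. Parts (b) and (c) adapt the classical counting and entropy arguments for superpositions, see [16].

Every formal power series $z+O(|z|^2)$ is the Taylor series at the origin of some $\Phi\in\mathcal D$. Indeed, Borel's lemma gives a smooth $v=O(|z|^2)$ with the required higher coefficients. Cutting $v$ off on a sufficiently small ball makes it $\mathcal C^1$-small, and then $\mathrm{id}+v\in\mathcal D$.

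(a) Consider inputs of $L^1$-norm at most $\ell$ for which the solution of (4) from the origin stays in $Q_\ell$. The variational equations and Gronwall's inequality bound the $k$th derivatives of the time-one map at the origin by a constant $C(k,\ell)$, which also depends on $\phi_1,\dots,\phi_M$. Choose $\Phi\in\mathcal D$ such that, for every $k\ge2$, some $k$th derivative at the origin exceeds $C(k,k)$. Any input realizing $\Phi$ would belong to the above class for some integer $\ell\ge2$. Taking $k=\ell$ gives a contradiction.

(b) Fix the index pairs $(i,j)$ in a product of $\ell$ moves. Its Taylor coefficients of degrees $2,\dots,k$ at the origin are polynomials in $\ell k$ numbers, namely the first $k$ derivatives of each displacement at one point. Since $N\ge2$, the number of these coefficients grows at least quadratically in $k$. For large $k$, the attainable coefficient vectors thus form a null set. There are only countably many choices of $\ell$ and of the index pairs. Hence a series $z+O(|z|^2)$ with independent Gaussian higher coefficients is almost surely not attained.

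(c) We use the following theorem from [17]. For a ball in $\mathcal C^r$ on a $D$-dimensional cube, the logarithm of the $\epsilon$-covering number in the uniform norm has exact order $\epsilon^{-D/r}$ as $\epsilon\to0$. The lower bound is obtained from disjoint bump functions, so it also holds for functions supported in the cube.

Let $E$ be the Banach space of $\mathcal C^s$ maps $v:\mathbb R^N\to\mathbb R^N$ supported in $Q_1$. Let $E_\ell$ consist of those $v$ for which $\mathrm{id}+v$ is the time-one map of an admissible field with two properties: its $\mathcal C^r$-norm on $[0,1]\times Q_\ell$ is at most $\ell$, and its solutions from $Q_1$ stay in $Q_\ell$.

Each component of such a field depends on at most $d+1$ variables. By Gronwall's inequality, the time-one map on $Q_1$ is a Lipschitz function of the field, in the uniform norms. The logarithmic covering numbers of $E_\ell$, and of its closure in $E$, are therefore $O(\epsilon^{-(d+1)/r})$. Those of any ball in $E$ are at least of order $\epsilon^{-N/s}$. Since $N/s>(d+1)/r$, each $E_\ell$ is nowhere dense. Baire's theorem gives an arbitrarily small $v$ outside all the $E_\ell$, and $\mathrm{id}+v$ is the required diffeomorphism. ∎
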